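# A Short Proof of the Limit Theorem for Estimation Based on Constructed Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao, Linton and Peng (2026) estimate an endogenous linear model by projecting out a subspace that contains the conditional mean of the error. Their main theorem asserts consistency, asymptotic normality and validity of the Eicker–White variance estimator. We give a short proof in which one lemma on projection matrices controls both the estimator and its variance estimator.

Consistency is proved under the original assumptions. The other assertions are false as printed, as two examples show. We prove them after adding two conditions, both implied by bounds that the original proof uses but does not assume. The restriction on the number of series terms is relaxed from $k^4=o(n)$ to $k^3=o(n)$.

*Keywords*: Leverage, Robust standard errors, Series estimation, Truncation error

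*JEL Classification*: C13, C14, C26

## 1 Introduction

A coefficient on an endogenous regressor can be identified without external instruments if the form of the endogeneity is restricted. Dong, Gao, Linton and Peng (2026), henceforth DGLP, study the model

$$y=x^\top\beta_0+m(x)+e,\qquad \mathbb E[e\mid x]=0,\tag{1.1}$$

where $x\in\mathbb R^d$ and $m$ lies in a known subspace $\mathcal S$. They regress $y$ on $x$ and the first $k$ basis functions of $\mathcal S$. Their Theorem 3.1 gives the limit theory for the coefficient on $x$.

Their proof, the only one we know of, expands the variance estimator into products of sample moments of growing dimension and splits each error term further. We avoid these expansions. The estimation error is governed by the sum of $n$ products of residuals, and the variance estimator by the Gram matrix of such products. It therefore suffices to compare products of sample residuals with products of population residuals, which a deterministic inequality does in a few lines.

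The closest earlier work concerns series estimation of partially linear models; see Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018a, 2018b). The use of population residuals and projection algebra comes from that literature. Its theorems need $x$ to vary given the controls, which can fail in (1.1).

A second strand treats least squares under misspecification. Kuchibhotla, Rinaldo and Wasserman (2020) also start from a deterministic inequality, but their studentized limit theorem requires more than fourth moments. Belloni et al. (2015) and Buja et al. (2019) show that approximation error contributes to sampling variation, the effect behind our first counterexample.

Several other devices are borrowed. Bounding fitted values by leverages is familiar from Huber (1973). Comparing scores in empirical $L^2$ to justify a variance estimator is done, for example, by Chernozhukov et al. (2018). The link between normal limits and convergence of sums of squares goes back to Raikov, and we use it in the form due to McLeish (1974).

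This paper makes three contributions.

**a**: We prove the consistency assertion of DGLP's theorem as stated.

**b**: We show that each of its three remaining assertions can fail under the stated assumptions.

**c**: We give a short proof of those assertions under two added conditions, neither of which can be deleted.

Section 2 sets out the model and two lemmas, Section 3 states the theorem, Section 4 gives the counterexamples, and Section 5 concludes. Appendix A proves the theorem. Appendix B verifies the sufficient conditions and the examples.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $C$ is a generic constant, and limits are taken as $n\to\infty$. For $b\in\mathbb R^n$ and a matrix $A$ with rows $a_1^\top,\dots,a_n^\top$, the matrix $b\circ A$ has rows $b_ia_i^\top$.

## 2 Linear Model and Projection Bounds

### 2.1 Model and assumptions

Let $\mathcal S$ be a closed subspace of the square integrable functions of $x$, with orthonormal basis $\{\psi_j\}$. Put $\lambda_j=\mathbb E[x\psi_j]$ and $\gamma_j=\mathbb E[m\psi_j]$. Let $k\to\infty$, or let $k=\dim\mathcal S$ if that is finite. Suppressing dependence on $k$, define

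$$v=(\psi_1,\dots,\psi_k)^\top,\qquad z=x-\sum_{j\le k}\lambda_j\psi_j,\qquad \delta=m-\sum_{j\le k}\gamma_j\psi_j,\qquad u=e+\delta .$$

The constructed instrument is $\bar z=x-\sum_{j\ge1}\lambda_j\psi_j$, and $\Sigma_x=\mathbb E[\bar z\bar z^\top]$.

A sample of size $n$ gives matrices $X,V,Z,\bar Z$ with $n$ rows, and vectors $\mathbf y,\mathbf e,\boldsymbol\delta,\mathbf u$. Let $P$ be the orthogonal projection onto the columns of $V$. Write $h_i=P_{ii}$, $M=I-P$ and $\hat Z=MX=MZ$. DGLP's estimator and residuals are

$$\hat\beta=(\hat Z^\top\hat Z)^{-1}\hat Z^\top\mathbf y,\qquad \hat{\mathbf e}=M(\mathbf y-X\hat\beta).$$

With $\sigma_i^2=\mathbb E[e_i^2\mid x_i]$, set

$$\hat\Sigma=\frac1n\sum_i\hat z_i\hat z_i^\top,\qquad \Gamma_n=\frac1n\sum_i\hat z_i\hat z_i^\top\sigma_i^2,\qquad \hat\Gamma=\frac1n\sum_i\hat z_i\hat z_i^\top\hat e_i^2 .$$

In DGLP's notation, $n\Gamma_n=\mathbf X^\top\mathbf M_v\boldsymbol\Omega\mathbf M_v\mathbf X$ and $n\hat\Gamma=\mathbf X^\top\mathbf M_v\hat{\boldsymbol\Omega}\mathbf M_v\mathbf X$.

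**Assumption 2.1.** $\mathbb E\|x\|^2<\infty$, $m\in\mathcal S$, and $c^\top x\notin\mathcal S$ for every $c\ne0$.

**Assumption 2.2.**

(i) The pairs $(x_i,e_i)$ are independent, each $x_i$ is distributed as $x$, $\mathbb E[e_i\mid x_i]=0$, and $0<\sigma_i^2<\infty$.

(ii) $\Gamma_x=\lim\mathbb E\Gamma_n$ exists and is positive definite.

(iii) $\sup_j\mathbb E\psi_j^4<\infty$.

(iv) $k^3=o(n)$ and $\sum_{j>k}\lambda_j\gamma_j=o(n^{-1/2})$.

**Assumption 2.3.** $\mathbb E\|x\|^4<\infty$, and $\lim n^{-1}\sum_i\mathbb E[e_i^4\mid x_i]<\infty$ almost surely.

**Remark 2.1.** These are DGLP's Assumptions 2.1 and 3.1 and the moment conditions of their Theorem 3.1(ii), with $k^3$ in place of $k^4$. We read their sampling condition as independence of the pairs, in line with their calculation of conditional variances. They also require $\mathbb E\psi_j=\mathbb Em=0$ and $\mathbb E[xm]\ne0$. Our proof does not need these restrictions, and our counterexamples satisfy them.

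Assumption 2.1 gives $\Sigma_x>0$, because $c^\top\bar z=0$ would put $c^\top x$ in $\mathcal S$. By orthonormality,

$$\mathbb E[vz^\top]=0,\quad \mathbb E[v\delta]=0,\quad \mathbb E[z\delta]=\sum_{j>k}\lambda_j\gamma_j,\quad \mathbb E\|z-\bar z\|^2\to0,\quad \mathbb E\delta^2\to0.\tag{2.1}$$

The inequalities of Bessel and Cauchy–Schwarz, with Assumption 2.2(iii), give

$$\|z\|\le\|x\|+C\|v\|,\qquad \mathbb E\|v\|^4\le Ck^2.\tag{2.2}$$

### 2.2 Projection bounds

For a matrix or vector $A$ with $n$ rows, define the seminorm

$$\|A\|_*^2=\|PA\|^2+\sum_ih_i\|a_i\|^2 .$$

**Lemma 2.1.** *For every such $A$ and every $b\in\mathbb R^n$,*

$$\begin{aligned}
\|(MA)^\top b-A^\top b\|&\le\|A\|_*\|b\|_*,\\
\|b\circ MA-b\circ A\|&\le\|A\|_*\|b\|_*,\\
\|Mb\circ MA-b\circ A\|&\le3\|A\|_*\|b\|_*.
\end{aligned}$$

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) $\|\hat Z-\bar Z\|=o_P(\sqrt n)$. Hence $\hat\Sigma\to_P\Sigma_x$ and $\max_i\|\hat z_i\|=o_P(\sqrt n)$.*

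*(b) If Assumption 2.3 also holds, then*

$$\|Z\|_*^2=O_P(k^2),\qquad\|\mathbf e\|_*^2=O_P(k),\qquad\|\boldsymbol\delta\|_*^2=O_P\big(\mathbb E[\|v\|^2\delta^2]\big).$$

*Proof of Lemma 2.1.* The first difference is $-(PA)^\top Pb$, which gives the first bound. Row $i$ of $P$ has norm $\sqrt{h_i}\le1$. So row $i$ of $PA=P(PA)$ has norm at most $\sqrt{h_i}\,\|PA\|$, and likewise $|(Pb)_i|\le\sqrt{h_i}\,\|Pb\|$. Each of $b\circ PA$, $Pb\circ A$ and $Pb\circ PA$ therefore has norm at most $\|A\|_*\|b\|_*$. Substituting $M=I-P$ gives the other two bounds. ∎

*Proof of Lemma 2.2.* By (2.2), $\mathbb E\|V^\top V/n-I\|^2\le Ck^2/n$. The event $\mathcal E=\{V^\top V\ge nI/2\}$ thus has probability $1-O(k^2/n)$. On it, $P\le2VV^\top/n$, so

$$\|PA\|^2\le\frac2n\|V^\top A\|^2,\qquad \sum_ih_i\|a_i\|^2\le\frac2n\sum_i\|v_i\|^2\|a_i\|^2.\tag{2.3}$$

(a) Take a bounded function $g(x)\in\mathbb R^d$ with sample matrix $G$, and put $\tau^2=\mathbb E\|z-g\|^2$. Bessel's inequality gives $\|\mathbb E[vg^\top]\|=\|\mathbb E[v(g-z)^\top]\|\le\tau$. Hence $\mathbb E\|V^\top G/n\|^2\le\tau^2+O(k/n)$. On $\mathcal E$,

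$$\|PZ\|^2/n\le2\|Z-G\|^2/n+4\|V^\top G/n\|^2 .$$

The right side has mean at most $6\,\mathbb E\|\bar z-g\|^2+o(1)$, and $g$ can be chosen arbitrarily close to $\bar z$ in mean square. Therefore

$$\|\hat Z-\bar Z\|\le\|PZ\|+\|Z-\bar Z\|=o_P(\sqrt n).$$

The two consequences follow because the $\bar z_i$ are i.i.d. and square integrable.

(b) For $A=Z$ or $A=\boldsymbol\delta$, the terms $v_ia_i^\top$ are i.i.d. with mean zero. Both right sides in (2.3) then have mean $2\,\mathbb E[\|v_1\|^2\|a_1\|^2]$. For $A=Z$ this is $O(k^2)$ by (2.2). For $A=\mathbf e$, both have conditional mean, given $X$, equal to

$$\frac2n\sum_i\|v_i\|^2\sigma_i^2\le2\Big(\frac1n\sum_i\|v_i\|^4\Big)^{1/2}\Big(\frac1n\sum_i\mathbb E[e_i^4\mid x_i]\Big)^{1/2}=O_P(k).$$

Markov's inequality completes the proof. ∎

## 3 Estimation and Inference

Assumption 2.2(iv) restricts the mean of $z\delta$ but not its fluctuation. Assumption 2.2(ii) allows $\Gamma_x$ to be inflated by events too rare to be observed. The next assumption closes these two gaps.

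**Assumption 3.1.**

(i) $\mathbb E\big[(\|z\|^2+k^2n^{-1}\|v\|^2)\,\delta^2\big]\to0$.

(ii) $n^{-1}\sum_iz_iz_i^\top e_i^2\to_P\Gamma_x$.

Condition (ii) is a law of large numbers for independent terms, none of which is estimated. It is automatic in two leading cases, as shown in Appendix B.1.

**Proposition 3.1.** *Under Assumptions 2.1–2.3, Assumption 3.1(ii) holds if either (a) $\sigma_i^2\le C$ for all $i$, or (b) the pairs $(x_i,e_i)$ are i.i.d. and $\dim\mathcal S<\infty$.*

**Remark 3.1.** Condition (i) holds in each of the following cases:

- $\dim\mathcal S<\infty$, since then $\delta=0$.
- $\mathbb E[(\|x\|^2+\|v\|^2)\delta^2]\to0$, by (2.2).
- $x$ is bounded, the $\psi_j$ are uniformly bounded and $\sum_j\|\lambda_j\|<\infty$. The expectation in (i) is then $O(\mathbb E\delta^2)$. This covers a uniform regressor with a cosine basis.

**Remark 3.2.** In estimating the terms $I_{11}$, $I_{13}$ and $I_{23}$ of their Appendix C, DGLP use, respectively,

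$$\mathbb E[e_i^4\mid x_i]\le\mu_4\ \text{ for a constant }\mu_4,\qquad \mathbb E\delta^4\to0,\qquad \mathbb E[\|v\|^2\delta^2]=o(1/k).$$

These bounds do not follow from their assumptions. The first implies Assumption 3.1(ii), and the other two imply Assumption 3.1(i). The theorem below therefore covers every case in which the bounds used in the original proof are valid.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2:*

*(i) $\hat\beta\to_P\beta_0$.*

*If Assumptions 2.3 and 3.1 also hold, then:*

*(ii) $\sqrt n\,\hat\Gamma^{-1/2}\hat\Sigma(\hat\beta-\beta_0)\to_{\mathcal D}N(0,I_d)$;*

*(iii) $\hat\Gamma=\Gamma_n+o_P(1)=\Gamma_x+o_P(1)$;*

*(iv) $\sqrt n(\hat\beta-\beta_0)\to_{\mathcal D}N(0,\Sigma_x^{-1}\Gamma_x\Sigma_x^{-1})$.*

These are the four conclusions of DGLP's Theorem 3.1. The proof is in Appendix A.

**Remark 3.3.** Let Assumptions 2.1–2.3 and 3.1(i) hold.

(a) Step 2 of the proof shows that (iii) implies Assumption 3.1(ii). That condition is thus necessary as well as sufficient.

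(b) Suppose the average in Assumption 3.1(ii) converges in probability to some other constant $\Gamma>0$. Steps 1–4 still give (ii), $\hat\Gamma\to_P\Gamma$, and (iv) with $\Gamma$ in place of $\Gamma_x$.

## 4 Counterexamples to the Printed Statement

Let $U\sim U(0,1)$, a fair random sign $s$, and $\eta\sim N(0,1)$ be independent, and draw i.i.d. copies. Put $\psi_j=\sqrt2\cos(\pi jU)$, so that $\mathcal S$ consists of the centred square integrable functions of $U$. In both examples $x$ determines $(s,U)$.

The examples satisfy all of DGLP's hypotheses for every $k\to\infty$ with $k^4=o(n)$. Appendix B.2 proves the claims made here.

**Example 4.1** (Assumption 3.1(i) cannot be deleted). Let

$$x=\psi_1/30+sU^{-1/5},\qquad m=U^{-2/5}-5/3,\qquad e=\eta .$$

Assumption 3.1(ii) holds, but conclusions (ii), (iii) and (iv) all fail. In particular, $n^{2/5}(\hat\beta-\beta_0)$ has a nondegenerate stable limit.

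**Example 4.2** (Assumption 3.1(ii) cannot be deleted). Let

$$x=\psi_1/30+s,\qquad m=\psi_1,\qquad e_i=\sigma_i\eta_i,\qquad\sigma_i^2=1+i^2\,1\{U_i<i^{-2}\}.$$

Assumption 3.1(i) holds, $\Sigma_x=1$ and $\Gamma_x=2$. However, $\hat\Gamma\to_P1$ and $\sqrt n(\hat\beta-\beta_0)\to_{\mathcal D}N(0,1)$. So conclusions (iii) and (iv) fail.

## 5 Conclusions

Lemma 2.1 reduces both the estimator and its standard error to sums of independent terms. This shortens the proof, admits more series terms, and exposes the two conditions missing from the original statement. We have shown that Assumption 3.1(i) cannot be deleted, but we do not claim that it is the weakest possible repair. DGLP's testing and LASSO results are not examined here.

## Appendix A: Proof of Theorem 3.1

We use two classical results.

* **Lévy's inequality** (Feller, 1971, Section V.5). For independent symmetric $\xi_i$ and $t>0$, $\mathbb P(\max_i|\xi_i|>t)\le2\,\mathbb P(|\sum_i\xi_i|>t)$.
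* **McLeish (1974, Theorem 2.3).** For each $n$, let $t_1,\dots,t_n$ be martingale differences. Suppose that $\mathbb E\max_it_i^2=O(1)$, $\max_i|t_i|\to_P0$, and $\sum_it_i^2\to_P\omega$ for a constant $\omega>0$. Then $\sum_it_i\to_{\mathcal D}N(0,\omega)$.

By Lemma 2.2(a), $\hat\Sigma$ is invertible with probability tending to one. Since $MV=0$,

$$n\hat\Sigma(\hat\beta-\beta_0)=\hat Z^\top\mathbf e+\hat Z^\top\boldsymbol\delta,\qquad \hat{\mathbf e}=M\mathbf u-\hat Z(\hat\beta-\beta_0).\tag{A.1}$$

**Part (i).** We have $\mathbb E\|\hat Z^\top\mathbf e\|^2=n\operatorname{tr}\mathbb E\Gamma_n=O(n)$ and $\|\hat Z^\top\boldsymbol\delta\|\le\|\hat Z\|\|\boldsymbol\delta\|=o_P(n)$. Consistency follows from (A.1).

**Parts (ii)–(iv).** Put $\rho=\|Z\|_*(\|\mathbf e\|_*+\|\boldsymbol\delta\|_*)$. By Lemma 2.2(b) and Assumption 3.1(i),

$$\rho^2=O_P\big(k^3+k^2\,\mathbb E[\|v\|^2\delta^2]\big)=o_P(n).$$

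*Step 1: the estimator.* Lemma 2.1 gives $\|\hat Z^\top\boldsymbol\delta\|\le\|Z^\top\boldsymbol\delta\|+\rho$. By (2.1) and Assumptions 2.2(iv) and 3.1(i),

$$\mathbb E\|Z^\top\boldsymbol\delta\|^2\le n\,\mathbb E\|z\delta\|^2+n^2\|\mathbb E[z\delta]\|^2=o(n).$$

Therefore

$$\sqrt n\,\hat\Sigma(\hat\beta-\beta_0)=n^{-1/2}\hat Z^\top\mathbf e+o_P(1)=O_P(1).\tag{A.2}$$

*Step 2: the variance estimator.* By (A.1) and Lemmas 2.1 and 2.2(a),

$$\|\hat{\mathbf e}\circ\hat Z-\mathbf u\circ Z\|\le3\rho+\max_i\|\hat z_i\|\,\|\hat Z\|\,\|\hat\beta-\beta_0\|=3\rho+o_P(n)\|\hat\beta-\beta_0\|.\tag{A.3}$$

This is $o_P(\sqrt n)$ by (A.2). Also $\mathbb E\|\boldsymbol\delta\circ Z\|^2=o(n)$ and $\|\mathbf e\circ\hat Z-\mathbf e\circ Z\|\le\rho$. So the three matrices

$$\hat{\mathbf e}\circ\hat Z,\qquad\mathbf e\circ Z,\qquad\mathbf e\circ\hat Z$$

are within $o_P(\sqrt n)$ of one another. If $W^\top W/n$ converges in probability when $W$ is one of them, it has the same limit for all three. Assumption 3.1(ii) now gives

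$$\hat\Gamma\to_P\Gamma_x,\qquad \frac1n\sum_i\hat z_i\hat z_i^\top e_i^2\to_P\Gamma_x.\tag{A.4}$$

*Step 3: no observation dominates.* The variables $a_i=\|z_i\|^2e_i^2/n$ are independent, and their sum converges in probability to a constant. For an independent copy $(a_i')$, Lévy's inequality gives $\max_i|a_i-a_i'|\to_P0$.

Let $J$ be the first index maximizing $a_i$. It is independent of the copy, so for $\epsilon>0$,

$$\mathbb P(a_J'>\epsilon)\le\max_i\mathbb P(a_i>\epsilon)\le\mathbb P\big(\|z\|^2>\epsilon n^{1/4}\big)+\mathbb P\Big(\sum_ie_i^4>n^{3/2}\Big)\to0 .$$

Here we used $\mathbb E\|z\|^2\le\mathbb E\|x\|^2$ and $\sum_ie_i^4=O_P(n)$, which follows from Assumption 2.3 by the conditional Markov inequality. Thus $a_J\to_P0$. By Step 2, $\max_i\|\hat z_ie_i\|=o_P(\sqrt n)$.

*Step 4: normality.* Fix $c\ne0$, and put $t_i=n^{-1/2}c^\top\hat z_ie_i$, $T=\sum_it_i^2$ and $\omega=c^\top\Gamma_xc$. The $t_i$ are martingale differences for the filtration $\sigma(X,e_1,\dots,e_i)$. Assumption 2.2(ii) gives $\mathbb E\max_it_i^2\le\mathbb ET\to\omega$. Step 3 gives $\max_i|t_i|\to_P0$, and (A.4) gives $T\to_P\omega$.

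McLeish's theorem and the Cramér–Wold device yield $n^{-1/2}\hat Z^\top\mathbf e\to_{\mathcal D}N(0,\Gamma_x)$. Together with (A.2), (A.4) and $\hat\Sigma\to_P\Sigma_x$, this proves (ii) and (iv).

*Step 5: the conditional variance.* Since $c^\top\Gamma_nc=\mathbb E[T\mid X]$ and $T\ge0$, bounded convergence gives

$$\mathbb E|c^\top\Gamma_nc-\omega|\le\mathbb E|T-\omega|=\mathbb ET-\omega+2\,\mathbb E(\omega-T)_+\to0 .$$

As $c$ is arbitrary, $\Gamma_n\to_P\Gamma_x$. With (A.4), this proves (iii). ∎

## Appendix B: Verifications

### B.1 Proof of Proposition 3.1

For an $n\times d$ matrix $A$ determined by $X$, put $Q(A)=n^{-1}\sum_ia_ia_i^\top e_i^2$. We know that $\mathbb EQ(\hat Z)\to\Gamma_x$ and must show that $Q(Z)\to_P\Gamma_x$.

(a) Write $[A]=(\mathbb E\|A\|^2/n)^{1/2}$. Because $\sigma_i^2\le C$,

$$\mathbb E\|Q(A)-Q(B)\|\le C\,[A-B]\,([A]+[B]).\tag{B.1}$$

We have $[Z-\bar Z]\to0$. Also $[\hat Z-\bar Z]\to0$ by Lemma 2.2(a), since $\|\hat Z\|\le\|X\|$ and the averages $(\|X\|^2+\|\bar Z\|^2)/n$ are uniformly integrable.

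Given $\epsilon\in(0,1)$, choose a bounded $g(x)$ whose sample matrix satisfies $[G-\bar Z]\le\epsilon$. Write

$$Q(Z)-\mathbb EQ(\hat Z)=\{Q(Z)-Q(G)\}+\{Q(G)-\mathbb EQ(G)\}+\mathbb E\{Q(G)-Q(\hat Z)\}.$$

By (B.1), the first and third terms have expected norm at most $C\epsilon+o(1)$. The second term is $o_P(1)$. Indeed, given $X$, the entries of $Q(G)$ have variance $O(n^{-2})\sum_i\mathbb E[e_i^4\mid x_i]\to0$, and their conditional means are averages of bounded independent variables. Letting $\epsilon\to0$ proves (a).

(b) Here $k$ is fixed and $\mathbb E\|z\|^4<\infty$. Assumption 2.3 and the strong law give $\mathbb Ee^4<\infty$, and hence $\mathbb E\max_ie_i^4=o(n)$. By the law of large numbers, $Q(Z)\to_P\mathbb E[zz^\top e^2]=\mathbb EQ(Z)$. This limit equals $\Gamma_x$ once we show that $\mathbb E\|\mathbf e\circ PZ\|^2=o(n)$.

Let $R=\|PZ\|^2\le\|Z\|^2$ and $\mu=\mathbb E\|Z\|^2=O(n)$. Then $R\le\min(R,\mu)+\big|\|Z\|^2-\mu\big|$. The proof of Lemma 2.2 gives $\mathbb E[R1_{\mathcal E}]=O(1)$ and $\mathbb P(\mathcal E^c)=O(1/n)$. So

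$$\mathbb ER^2\le2\mu\{\mathbb E[R1_{\mathcal E}]+\mu\,\mathbb P(\mathcal E^c)\}+2\operatorname{var}(\|Z\|^2)=O(n).$$

By Cauchy–Schwarz, $\mathbb E\|\mathbf e\circ PZ\|^2\le\mathbb E[R\max_ie_i^2]=o(n)$. ∎

### B.2 Verification of Examples 4.1 and 4.2

In both examples $s$ is the sign of $x$. Given $s$, the variable $x$ is strictly monotone in $U$; in Example 4.1 this uses $\sqrt2\pi/30<1/5$. So $x$ determines $(s,U)$.

Moreover, $\mathbb Ex^4<\infty$, $\|v\|^2\le2k$, $\lambda_1=1/30$, and $\lambda_j=0$ for $j>1$. Thus $\sum_{j>k}\lambda_j\gamma_j=0$ and $z=\bar z=x-\psi_1/30\ne0$. Finally, $m\in\mathcal S$, and $\mathbb E[xm]=\operatorname{cov}(\psi_1,m)/30>0$ because $\psi_1$ and $m$ both decrease strictly in $U$.

*Example 4.1.* The errors are standard normal and independent of $x$. Hence $\Gamma_n=\hat\Sigma\le\|X\|^2/n$ is uniformly integrable, and $\Gamma_x=\Sigma_x=5/3$ by Lemma 2.2(a), whose proof does not use Assumption 2.2(ii). All of DGLP's hypotheses hold, and Proposition 3.1(a) gives Assumption 3.1(ii). Since $\|v\|^2\le2k$, we still have $\rho=O_P(k^{3/2})=o_P(\sqrt n)$.

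Let $m_k=\sum_{j\le k}\gamma_j\psi_j$, and write

$$zu=\xi+r,\qquad\xi=sU^{-3/5},\qquad r=z(\eta-5/3-m_k).$$

As $m_k^2\le Ck$ and $\mathbb Em_k^2\le C$, we have $\mathbb Em_k^4\le Ck$. Thus $\mathbb Er^2\le C\sqrt k$, and $\mathbb Er=0$ by symmetry. Both $\sum_ir_i$ and $(\sum_ir_i^2)^{1/2}$ are therefore $O_P(n^{1/2}k^{1/4})=o_P(n^{3/5})$.

The variable $\xi$ is symmetric, with $\mathbb P(|\xi|>t)=t^{-5/3}$ for $t\ge1$. By the stable limit theorem (Feller, 1971, Section XVII.5), $n^{-3/5}\sum_i\xi_i$ has a nondegenerate symmetric stable limit, and $n^{-6/5}\sum_i\xi_i^2$ has a strictly positive stable limit. Lemma 2.1 and (A.1) give

$$n\hat\Sigma(\hat\beta-\beta_0)=\sum_i\xi_i+o_P(n^{3/5}).$$

So $n^{2/5}(\hat\beta-\beta_0)$ has a nondegenerate stable limit, and (iv) fails. Inequality (A.3), which does not use Assumption 3.1, then gives

$$(n\hat\Gamma)^{1/2}=\Big(\sum_i\xi_i^2\Big)^{1/2}+o_P(n^{3/5}).$$

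Hence $\hat\Gamma\to_P\infty$, and (iii) fails.

The statistic in (ii) equals $\sum_i\xi_i/(\sum_i\xi_i^2)^{1/2}+o_P(1)$. By Giné, Götze and Mason (1997), such a ratio is asymptotically $N(0,1)$ if and only if $\xi$ is centred and lies in the domain of attraction of the normal law. Here $\xi$ is attracted to a stable law of index $5/3$, so (ii) fails. ∎

*Example 4.2.* Here $\delta=0$, $z=s$ and $\Sigma_x=1$. By the Borel–Cantelli lemma, almost surely $\sigma_i=1$ for all large $i$. So $n^{-1}\sum_i\mathbb E[e_i^4\mid x_i]\to3$ and $n^{-1}\sum_iz_i^2e_i^2\to1$ almost surely.

The matrix $M$ depends only on $U_1,\dots,U_n$. Averaging over the signs gives $\mathbb E[\hat z_i^2\mid U_1,\dots,U_n]=\sum_lM_{il}^2=1-h_i$, and therefore

$$\mathbb E\Gamma_n=\frac1n\sum_i\big(2-\mathbb Eh_i-\mathbb E[h_i\mid U_i<i^{-2}]\big).$$

The event $\{\sum_{l\ne i}v_lv_l^\top\ge(n-1)I/2\}$ is independent of $U_i$ and has probability $1-O(k^2/n)$. On it, $h_i\le4k/(n-1)$. Since $h_i\le1$ always, $\mathbb E[h_i\mid U_i]=O(k^2/n)$ uniformly in $i$ and $U_i$. Hence $\Gamma_x=2$, and all of DGLP's hypotheses hold.

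Remark 3.3(b), with $\Gamma=1$, gives $\hat\Gamma\to_P1$ and $\sqrt n(\hat\beta-\beta_0)\to_{\mathcal D}N(0,1)$. ∎
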